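# Interior approximation of state-constrained trajectories with $L^p$ controls: a sharp threshold for control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate a feasible trajectory, issued from an interior point and with control and velocity in $L^p$, $1<p<\infty$, by trajectories that satisfy tightened state constraints. The dynamics are Lipschitz in the state and satisfy a first-order inward condition. We give two sufficient conditions, one based on the time regularity of the velocities *relative to the inward one*, the other on smoothness of the constraints. For control-affine systems $x'=a+Bu$ with locally bounded coefficients and unconstrained controls, the drift may be merely measurable in time, and the two conditions give the exact threshold. Let $B$ be $W^{1,q}$ in time, and let the constraint functions be $C^{1,r-1}$ in the state, $1<r\le2$, with nonzero active gradients. Then the approximation is possible for every such problem if and only if $\max(q,r)\ge p/(p-1)$. In this range the controls converge strongly in $L^p$, and we find the optimal exponent of the uniform error. These results extend a theorem of Aubin-Frankowski (2022), read with the hypotheses that its proof uses. An example shows that its literal statement fails.

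## 1. Introduction

Let $(\bar x,\bar u)$ be a solution of the constrained system

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\subset\mathbb R^M\quad\text{for a.e. }t\in[0,T],\tag{1}$$

$$x(t)\in\mathcal A_{0,t}\quad\text{for all }t\in[0,T],\qquad \mathcal A_{\epsilon,t}:=\{x\in\mathbb R^N\mid h_i(t,x)+\epsilon\le0,\ 1\le i\le P\},\tag{2}$$

with $h(0,\bar x(0))<0$. We look for solutions of (1) that start at $\bar x(0)$, lie in $\mathcal A_{\epsilon,t}$ for some $\epsilon>0$, and are close to $(\bar x,\bar u)$. Their existence is what makes constraint tightening consistent in optimal control. A quadratic cost only tells us a priori that $\bar u\in L^2$, so unbounded reference controls are the natural setting.

Constructions of this kind go back to Soner (1986) and Frankowska and Rampazzo (2000). For bounded velocities and a fixed closed set, Bettiol, Frankowska and Vinter (2012) proved linear $L^\infty$ estimates when the dynamics are left absolutely continuous in time, and showed that continuity is not enough. Bettiol and Vinter (2018) allowed bounded variation. Basco (2023) treated smooth moving constraints, with left absolutely continuous dynamics that are bounded near the boundary. Frankowska and Mazzola (2013) handled measurable time dependence under a stronger inward condition.

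The closest work is Aubin-Frankowski (2022), cited below as [AF]. It allows unbounded control sets and moving constraints, and it obtains uniform convergence of the states and convergence of the $L^2$ cost, without rates. Its reference control is bounded, except in a remark on dynamics whose Lipschitz constant does not depend on $u$. The whole of $f$ must be regular in time.

Theorem 1 below treats $L^p$ controls and gives rates and strong convergence. It asks for time regularity only after the inward velocity has been subtracted, and for none when the constraints are smooth enough and nondegenerate. Theorem 2 shows that these two alternatives give the exact range of exponents for control-affine systems with unconstrained controls. As in [AF], the reference is fixed, the constants depend on it, and constraints of order two or more are not covered.

## 2. Main results

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, and $p'=p/(p-1)$. The modulus of continuity of a function $\varphi$ is $\omega_\varphi$. Inequalities on $h$ are componentwise. We set $\mathcal A_\epsilon=\{(t,x)\mid x\in\mathcal A_{\epsilon,t}\}$, with boundary $\partial\mathcal A_\epsilon$ taken in $[0,T]\times\mathbb R^N$, and

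$$\mathcal X=(1+\|\bar x\|_\infty)\mathbb B,\qquad d_\epsilon=\sup_t\operatorname{dist}(\bar x(t),\mathcal A_{\epsilon,t}),\qquad J(u)=\int_0^Tu^\top R(t)u\,dt,$$

where $R$ is continuous with positive semidefinite values.

Throughout, $h$ is continuous, $f$ is measurable in $t$ and continuous in $(x,u)$, and $U$ has nonempty closed values and measurable graph. We fix $1<p<\infty$ and assume that $\bar u,\bar x'\in L^p$.

For $1<r\le2$, we call $h$ *$r$-regular* if $\nabla_xh$ is continuous on $[0,T]\times\mathcal X$, is $(r-1)$-Hölder in $x$ uniformly in $t$, and satisfies $\nabla_xh_i(t,\bar x(t))\ne0$ whenever $h_i(t,\bar x(t))=0$.

**(A-1)** (Growth and Lipschitz continuity in $x$) There is $k\in L^{p'}$ such that, for all $t$, $u\in U(t)$ and $x,y\in\mathcal X$,

$$|f(t,x,u)|\le k(t)(1+|u|),\qquad|f(t,x,u)-f(t,y,u)|\le k(t)(1+|u|)|x-y|.$$

**(A-2)** (Measurable inward velocity along $\bar x$) There are $\xi,\eta\in(0,1]$, a bounded measurable function $v$ and a bounded measurable control $w(t)\in U(t)$ such that $|f(t,\bar x(t),w(t))-v(t)|\le\xi/8$ a.e., and

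$$h(t,\cdot)<0\quad\text{on}\quad\bar x(s)+\int_s^tv+\xi(t-s)\mathbb B\qquad\text{whenever }0<t-s\le\eta.\tag{3}$$

Only one of the next two assumptions will be needed.

**(A-3)** (Time regularity relative to $v$) There are a finite Borel measure $\Gamma$ on $[0,T]$, a nonnegative $\gamma\in L^{p'}$, and a function $\beta(s,\delta)\ge0$ with the following properties. The function $\beta$ is measurable in $s$, nondecreasing in $\delta$, and $\beta(\cdot,T)\in L^p$. For every $\delta>0$ and a.e. $s$ with $t:=s+\delta\le T$, some $u\in U(t)$ satisfies

$$\big|\big(f(t,\bar x(s),u)-v(t)\big)-\big(\bar x'(s)-v(s)\big)\big|\le\Gamma([s,t])+|\bar u(s)|\int_s^t\gamma,\tag{4}$$

$$|u-\bar u(s)|\le\beta(s,\delta)+|w(t)-w(s)|.\tag{5}$$

**(A-4)** (Smooth constraints) We have $p\ge2$, the function $h$ is $p'$-regular, and $f(t,\cdot,\bar u(t))$ is $\kappa(t)$-Lipschitz on $\mathcal X$ for some $\kappa\in L^{p'}$. The last requirement is automatic when $k$ is bounded.

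**Theorem 1.** *Assume (A-1), (A-2), and either (A-3) or (A-4). There is a constant $C$ such that, for every small $\rho>0$, system (1) has a solution $(x^\rho,u^\rho)$ with*

$$x^\rho(0)=\bar x(0),\qquad h(t,\cdot)<0\ \text{ on }\ x^\rho(t)+\rho\mathbb B\quad\text{for all }t\in[0,T],\tag{6}$$

*and with the following properties.*

*(i) Under (A-3),*

$$\|x^\rho-\bar x\|_\infty\le C\rho+\omega_{\bar x}(C\rho)=O(\rho^{1/p'}).$$

*If $\beta(s,0^+)=0$ a.e., then $u^\rho\to\bar u$ in $L^p$ as $\rho\to0$. If $p\ge2$ and (5) holds without its last term, then*

$$J(u^\rho)\le J(\bar u)+C\big(\rho+\omega_R(C\rho)+\|\beta(\cdot,C\rho)\|_2\big).\tag{7}$$

*(ii) Under (A-4),*

$$\|x^\rho-\bar x\|_\infty+\|u^\rho-\bar u\|_p^p+|J(u^\rho)-J(\bar u)|\le C\rho.$$

*In both cases there is $\epsilon>0$ such that $x^\rho(t)\in\operatorname{Int}\mathcal A_{\epsilon,t}$ for all $t$. If $h$ is $r$-regular for some $r$, then $\epsilon$ can be taken proportional to $\rho$.*

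The second theorem uses the pointwise inward condition of [AF]. The following version is implied by hypotheses (H-1) and (H-4) of that paper, as printed.

**(IPC)** We have $d_\epsilon\to0$ as $\epsilon\to0$, and there are positive constants $\epsilon_0,M_u,M_v$ and $\xi_0,\eta_0\le1$ with the following property. Let $0\le\epsilon\le\epsilon_0$ and $x\in\mathcal A_{\epsilon,t}\cap\mathcal X$, and suppose that $\{t\}\times(x+\eta_0\mathbb B)$ meets $\partial\mathcal A_\epsilon$. Then there is $u\in M_u\mathbb B$ such that $v_0=f(t,x,u)$ lies in $M_v\mathbb B$ and, for $s=t$,

$$y+\delta(v_0+\xi_0\mathbb B)\subset\mathcal A_{\epsilon,s+\delta}\quad\text{for }y\in\mathcal A_{\epsilon,s}\cap(x+\xi_0\mathbb B),\ \ 0\le\delta\le\min(\xi_0,T-s).\tag{8}$$

We call the condition *persistent* if the same $v_0$ satisfies (8) for all $s\in[t,\min(t+\xi_0,T)]$.

**Theorem 2.** *Let $U=\mathbb R^M$ and $f=a(t,x)+B(t,x)u$, where $a$ and $B$ are measurable in $t$, bounded on $[0,T]\times\mathcal X$, and Lipschitz on $\mathcal X$ uniformly in $t$. Assume (IPC). Say that $B$ is $W^{1,q}$ in time if $|B(t,x)-B(s,x)|\le\int_s^t\gamma$ for $s<t$ and $x\in\mathcal X$, with $\gamma\in L^q$.*

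*(a) If $B$ is $W^{1,q}$ in time with $q\ge p'$, then for small $\rho$ there are solutions satisfying (6) with*

$$\|x^\rho-\bar x\|_\infty\le C\rho^{1/p'},\qquad u^\rho\to\bar u\ \text{ in }L^p.$$

*No smoothness of $h$ is required. If $\bar u$ is bounded, it suffices that $|B(t,x)-B(s,x)|\le\Gamma_0([s,t])$ for a finite measure $\Gamma_0$, and the uniform error is then $O(\rho)$.*

*(b) If $h$ is $r$-regular with $r\ge p'$, then for small $\rho$ there are solutions satisfying (6) with*

$$\|x^\rho-\bar x\|_\infty+\|u^\rho-\bar u\|_p\le C\rho.$$

*No time regularity of $B$ is required.*

*(c) Let $q\ge1$, $1<r\le2$ and $\max(q,r)<p'$. There are $c>0$ and a problem of the above type, with $B$ in $W^{1,q}$ and $h$ $r$-regular, in which every trajectory from $\bar x(0)$ along which $h<0$ satisfies $|x(T)-\bar x(T)|\ge c$.*

*(d) If $r<p'$, the exponent $1/p'$ in (a) cannot be increased, even for $r$-regular $h$ and constant $a$ and $B$.*

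For $L^2$ controls, it is thus enough that $B$ be $W^{1,2}$ in time, or that $h$ be $C^{1,1}$ with nonzero active gradients. The conclusion can fail as soon as both exponents are lowered.

**Discussion of the assumptions.** Besides (H-1) and (H-4), Theorem 1 of [AF] assumes $\bar u\in L^\infty$ and the following conditions, of which we recall only what we use.

- (H-2): $\operatorname{dist}(\bar x(s),\partial\mathcal A_{\epsilon,t})-\operatorname{dist}(\bar x(s),\partial\mathcal A_{\epsilon,s})\to0$ as $t-s\downarrow0$, uniformly in $s$ and in small $\epsilon$.
- (H-3): $|f(t,x,u)|\le\theta(t)(1+|x|+|u|)$, with $\theta\in L^2$.
- (H-5): for $s<t$, $x\in\mathcal X$ and $|u_s|\le M_u+|\bar u(s)|$, some $u_t$ satisfies $|u_t-u_s|\le\beta_u(s)$ and $|f(t,x,u_t)-f(s,x,u_s)|\le\int_s^t\gamma_0$. Here $\beta_u\in L^2$ and $\gamma_0\in L^1$.
- (H-6): $f(t,\cdot,u)$ is $k_f(t)$-Lipschitz on $\mathcal X$ for $|u|\le M_u+\|\bar u\|_\infty$, with $k_f\in L^2$.
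- (H-7), needed for the cost: (H-5) holds with $(t-s)^\alpha k_u(s)$ in place of $\beta_u(s)$, where $\alpha>0$ and $k_u\in L^2$.

The proof in [AF] uses two things beyond these statements. It applies (H-6) to the controls $u_t$, and in its Case 2.2 it uses the inward condition in persistent form. We refer to the hypotheses with these two additions as the *hypotheses of the proof in [AF]*. The example below shows that persistence cannot be omitted there.

**Proposition 3.**

*(1) The hypotheses of the proof in [AF], without (H-7), imply (A-1)–(A-3) for $p=2$ and a suitable $U$, and the last term of (5) is not needed. Under (H-7) one can take $\beta(s,\delta)=\delta^\alpha k_u(s)$.*

*(2) Let $U=\mathbb R^M$, and assume (IPC) and (A-1) with $k$ bounded. If $f$ is affine in $u$, or if $h$ is $r$-regular for some $r$, then (A-2) holds with $v(t)=f(t,\bar x(t),w(t))$.*

By (1), Theorem 1(i) contains the theorem of [AF] in this reading. It adds rates, and it replaces convergence of the cost by strong convergence of the controls. By (2) and Theorem 1(ii), if $k$ is bounded and $h$ is $2$-regular, then (H-2), (H-5), (H-7) and the boundedness of $\bar u$ can all be dropped, also for nonlinear $f$.

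**Idea of the proof.** Under (A-3) we insert short inward motions and otherwise follow the reference with a delay. This device comes from Soner (1986), Frankowska and Rampazzo (2000) and Bettiol, Frankowska and Vinter (2012). We change it in two ways. First, only the relative velocity $\bar x'-v$ is delayed, so that a rough drift cancels. Second, the delay is never reset, but is multiplied by four at certain stopping times. The modulus $\omega_{\bar x}$ then enters the estimate once, whereas in [AF] it is iterated over the subintervals.

Under (A-4) we mix the reference and inward velocities with an exponentially growing weight. Such inward variations are familiar from proofs of normality of the maximum principle; see for instance Frankowska and Tonon (2013). The exponent $p'$ arises because $|\bar x(t)-\bar x(s)|^{p'}=o(t-s)$.

**Example (the literal statement of [AF] fails).** Let $T=2$, $f(t,x,u)=(|u_1|,|u_2|,0)$, $\bar x=0$ and $\bar u=0$. For $j\ge0$ put $\tau_j=1+2^{-j}$ and $I_j=[\tau_{j+1},\tau_j)$. Let $b(t)=(0,1)$ on the intervals $I_j$ with $j$ odd, and $b(t)=(1,0)$ elsewhere. Let $Z_t$ be the set of all vectors

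$$z=\sum_{l<n}(s_{l+1}-s_l)\,b(s_l),\qquad0\le s_0<\dots<s_n=t,\quad n\ge0.$$

The $\ell^1$ norm of such a vector is $|z|_1=t-s_0$. Define

$$\varphi(t,y)=\inf_{z\in Z_t}\Big(|y-z|_1-\tfrac15|z|_1\Big),\qquad h(t,x)=\varphi(t,(x_1,x_2))-x_3-\tfrac1{10}(1-t)_+.$$

Then $h(t,0)\le0$ and $h(0,0)<0$. Extending or truncating the sequences $(s_l)$ shows that $\varphi$ is Lipschitz and that

$$\varphi(t+\delta,y+\delta b(t))\le\varphi(t,y)-\delta/5.$$

Hence (H-4) holds as printed, with $u=b(t)$ and $\xi_0=1/20$. The sets $\mathcal A_{\epsilon,t}$ are vertical translates of epigraphs that depend on $t$ in a Lipschitz way, which gives (H-1) and (H-2). The other hypotheses are immediate, since $f$ depends only on $u$.

Let $x$ be a trajectory from $0$ along which $h<0$. The components of $y=(x_1,x_2)$ are nonnegative and nondecreasing. For each $t\ge1$, some $z\in Z_t$ satisfies $|y(t)-z|_1<|z|_1/5$, so that $|y(t)|_1>\frac45|z|_1>0$. In particular $y(1)\ne0$.

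Put $m_j=|y(\tau_j)|_1$. If $m_j\le\frac45|I_j|$, then the vector $z$ at time $\tau_j$ has $s_0\in I_j$, so it lies on the axis used on $I_j$. The other component of $y(\tau_j)$ is then less than $m_j/4$. If $m_j\le2^{-j}/5$, this applies to both $j$ and $j+1$. The two axes are different, so monotonicity gives $\frac34m_{j+1}\le\frac14m_j$. By induction, $m_0\le1/5$ would imply $m_j\to0$, contradicting $y(1)\neq0$. Therefore $|y(2)|_1>1/5$, and $\bar x$ has no interior approximation.

## 3. Proof of Theorem 1

We use two classical results; see Vinter (2000, Chapter 2).

- *Aumann's theorem.* A set-valued map on $[0,T]$ with nonempty values and Lebesgue$\,\otimes\,$Borel measurable graph has a measurable selection.
- *The Filippov–Ważewski theorem.* Let $F(t,x)$ have nonempty compact values and be measurable in $t$, integrably bounded, and Lipschitz in $x$ with an integrable constant. Then every solution of $x'\in\operatorname{co}F$ is a uniform limit of solutions of $x'\in F$ with the same initial point.

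After composing $f(t,\cdot,u)$ with the projection onto $\mathcal X$, we may assume that the growth and Lipschitz bounds hold on $\mathbb R^N$. All trajectories constructed below stay in $\mathcal X$, so they solve the original system. Let $V\ge1$ be a bound for $|v|$ and $|w|$.

**Claim 4.** *Let $\delta(\cdot)$ be positive and nondecreasing on $[0,S]$, with $s+\delta(s)\le T$. For every finite Borel measure $\Gamma$ on $[0,T]$,*

$$\int_0^S\frac{\Gamma([s,s+\delta(s)])}{\delta(s)}\,ds\le\Gamma([0,T]).$$

**Proof of Claim 4.** By Fubini's theorem it suffices to show, for each $\sigma$, that $\int_Eds/\delta(s)\le1$, where $E=\{s\mid s\le\sigma\le s+\delta(s)\}$. We may assume that $E$ has positive measure. Let $s_0=\inf E<\sigma$. For $s>s_0$ and $s'\in E$ with $s'\le s$, we have $\delta(s)\ge\delta(s')\ge\sigma-s'$. Hence $\delta(s)\ge\sigma-s_0$. Since $E\subset[s_0,\sigma]$, the claim follows. $\square$

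**Step 1: the trajectory under (A-3).** Set $\varphi=1+2V+|\bar u|+\beta(\cdot,T)$ and

$$\Lambda=2V\|k\|_{p'}\|\varphi\|_p+\Gamma([0,T])+\|\bar u\|_p\|\gamma\|_{p'},\qquad n=\lfloor4\Lambda/\xi\rfloor.$$

These numbers do not depend on $\rho$. Put

$$\delta_j=4^{j+1}\rho/\xi,\qquad\Delta=\delta_n,\qquad D=2V\Delta+\omega_{\bar x}(\Delta).$$

By Hölder's inequality, $D=O(\rho^{1/p'})$, and $\int_Ik=o(\rho^{1/p})$ uniformly over intervals $I$ of length at most $\Delta$. For small $\rho$ we therefore have $\Delta\le\eta$, $D\le1$, and

$$(1+V)D\int_Ik\le\xi\delta_0/16\qquad\text{whenever }|I|\le\Delta.\tag{9}$$

We construct the trajectory $x$ together with a continuous reference time $s=\tau(t)$, starting from $x(0)=\bar x(0)$ and $\tau(0)=0$. The delay and the error are

$$\delta=t-s,\qquad e=\Big|x(t)-\bar x(s)-\int_s^tv\Big|.$$

The triangle inequality gives (10) below. Condition (3) and the equality $\rho=\xi\delta_0/4$ give (11).

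$$\delta\le\Delta,\ \ e\le\Delta\quad\Longrightarrow\quad|x(t)-\bar x(t)|\le D,\tag{10}$$

$$\delta_0\le\delta\le\Delta,\ \ e\le\tfrac34\xi\delta\quad\Longrightarrow\quad h(t,\cdot)<0\text{ on }x(t)+\rho\mathbb B.\tag{11}$$

For $j=0,1,\dots$ we alternate the following two phases, and we stop when $t=T$.

- *Pause $j$.* Keep $s$ fixed and apply the control $w(t)$, until $\delta=\delta_j$.
- *Run $j$.* Keep $\delta=\delta_j$ fixed and apply a measurable control satisfying (4)–(5), until $e=\xi\delta_j/2$.

We first examine the pauses with $j\le n$. As long as $e\le\Delta$, it follows from (A-1), (A-2), (9) and (10) that after a time $\ell$ in the pause, $e$ has increased by at most $\xi\ell/8+\xi\delta_0/16$. The resulting bounds, given next, are less than $\Delta$. By continuity they hold throughout the pause.

*Case $j=0$.* We get $e\le\frac3{16}\xi\delta_0$. Since $h<0$ near $(0,\bar x(0))$, property (6) holds during this pause when $\rho$ is small.

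*Case $1\le j\le n$.* We get

$$e\le\tfrac12\xi\delta_{j-1}+\tfrac18\xi(\delta-\delta_{j-1})+\tfrac1{16}\xi\delta_0\le\tfrac9{16}\xi\delta,$$

so (11) applies. At the end of the pause, $e\le\frac{15}{16}\xi\delta_{j-1}<\xi\delta_j/4$.

Every run $j\le n$ thus starts with $e\le\xi\delta_j/4$. During the run $e\le\xi\delta_j/2$, so (11) applies and $|x(t)-\bar x(s)|\le2V\delta_j$. The vector whose norm is $e$ has derivative

$$f(t,x(t),u(t))-v(t)-\big(\bar x'(s)-v(s)\big)$$

with respect to $s$. By (A-1), (4) and (5), the norm of this derivative is at most $\delta_j\mu(s)$, where

$$\mu(s)=2Vk(s+\delta_j)\varphi(s)+\frac{\Gamma([s,s+\delta_j])}{\delta_j}+\frac{|\bar u(s)|}{\delta_j}\int_s^{s+\delta_j}\gamma.$$

A run that reaches the threshold $e=\xi\delta_j/2$ therefore contributes at least $\xi/4$ to $\int\mu\,ds$.

We claim that $\int\mu\,ds\le\Lambda$ over all the runs together. The map $s\mapsto s+\delta(s)$ is injective and piecewise a translation, so Hölder's inequality bounds the first term. Claim 4 bounds the second. For the third, Jensen's inequality and Claim 4, applied to the measure $\gamma^{p'}dt$, show that the averages of $\gamma$ have $L^{p'}$ norm at most $\|\gamma\|_{p'}$. Hölder's inequality then completes the bound.

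Since $(n+1)\xi/4>\Lambda$, the time $T$ is reached during run $n$ at the latest. The resulting pair $(x^\rho,u^\rho)$ satisfies (6), and $\|x^\rho-\bar x\|_\infty\le D$ by (10).

**Step 2: the controls under (A-3).** Let $E\subset[0,T]$ be the set of times spent in runs. Its complement has measure at most $\Delta$, and $|u^\rho|\le V$ there. Up to finitely many points, $\tau$ is injective and measure preserving on $E$, and $|\tau(t)-t|\le\Delta$.

It follows that $\|\psi\circ\tau-\psi\|_{L^p(E)}\to0$ for every $\psi\in L^p$. This is clear for continuous $\psi$, and it extends by density because $\|\psi\circ\tau\|_{L^p(E)}\le\|\psi\|_p$. On $E$, inequality (5) gives

$$|u^\rho-\bar u|\le\beta(\tau(\cdot),\Delta)+|w\circ\tau-w|+|\bar u\circ\tau-\bar u|.$$

If $\beta(s,0^+)=0$ a.e., the first term tends to zero in $L^p(E)$ by dominated convergence. Hence $u^\rho\to\bar u$ in $L^p$.

Suppose now that $p\ge2$ and that (5) holds without its last term. For a.e. $t\in E$, with $s=\tau(t)$,

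$$u^\rho(t)^\top R(t)u^\rho(t)\le\bar u(s)^\top R(s)\bar u(s)+\omega_R(\Delta)|\bar u(s)|^2+\|R\|_\infty\,\beta(s,\Delta)\big(2|\bar u(s)|+\beta(s,T)\big).$$

We integrate over $E$, use that $R$ is positive semidefinite, and add at most $\|R\|_\infty V^2\Delta$ for the pauses. This gives (7) and proves (i).

**Step 3: a relaxed trajectory under (A-4).** Put $g=v-\bar x'$ and $\hat g=1+|g|\in L^p$. Enlarge $\kappa$ so that $\kappa\ge(1+V)k$. Let $\lambda(t)=\lambda_0e^{Kt}$, with $\lambda(T)\le1$. We shall first choose $K$ large and then $\lambda_0>0$ small. Solve

$$y'=(1-\lambda)f(t,y,\bar u)+\lambda f(t,y,w),\qquad y(0)=\bar x(0).\tag{12}$$

The difference $z=y-\bar x$ satisfies

$$|z'-\lambda g|\le\kappa|z|+\lambda\xi/8.\tag{13}$$

In this step, $o(\cdot)$ refers to $K\to\infty$ and is uniform in $t$ and $\lambda_0$. Let $I=[0,t]\cap[t-K^{-1/2},t]$. Hölder's inequality on $I$ gives

$$\int_0^t\lambda\hat g\le\lambda(t)\Big(K^{-1/p'}\|\hat g\|_{L^p(I)}+e^{-\sqrt K}\|\hat g\|_1\Big)=\lambda(t)\,o(K^{-1/p'}).$$

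We also have $\int_0^t\kappa\lambda\le\|\kappa\|_{p'}\lambda(t)K^{-1/p}$. With Gronwall's lemma, these two bounds yield

$$|z(t)|\le\lambda(t)\,o(K^{-1/p'}),\qquad\int_0^t\kappa|z|\le\lambda(t)\,o(K^{-1}).\tag{14}$$

By compactness there is $c_0>0$ such that

$$h_i(t,\bar x(t))\ge-c_0\quad\Longrightarrow\quad t\ge c_0\ \text{ and }\ |\nabla_xh_i(t,\bar x(t))|\ge c_0.\tag{15}$$

Let $H$ be a Lipschitz constant of all $h_i(t,\cdot)$ on $\mathcal X$, large enough that their first-order Taylor remainders for an increment $\zeta$ are bounded by $H|\zeta|^{p'}$. Choose $0<\ell\le\min(c_0,\eta)$ such that every interval $I$ of length at most $\ell$ satisfies

$$\int_I\hat g\le1,\qquad H\|\hat g\|_{L^p(I)}^{p'}\le c_0\xi/2.$$

Fix $(i,t)$ with $h_i(t,\bar x(t))\ge-c_0$. Evaluating $h_i$ and its gradient at $(t,\bar x(t))$, set

$$\nu=\frac{\nabla_xh_i}{|\nabla_xh_i|},\qquad b=-\frac{h_i}{|\nabla_xh_i|}\ge0,\qquad G(s)=\int_s^tg.$$

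For $t-\ell\le s<t$, let $\zeta=G(s)+\xi(t-s)\nu$. By (3), $h_i(t,\bar x(t)+\zeta)<0$. By Hölder's inequality, $|\zeta|^{p'}\le(t-s)\|\hat g\|_{L^p(s,t)}^{p'}$. Taylor's formula therefore gives

$$\nu\cdot G(s)\le b-\tfrac12\xi(t-s).$$

We insert this bound in the identity $\int_0^t\lambda g=\lambda_0G(0)+\int_0^t\lambda'(s)G(s)\,ds$, and we use $|G|\le\|g\|_1$ on $[0,t-\ell]$. The result is

$$\nu\cdot\int_0^t\lambda g\le\lambda(t)\Big(b+e^{-K\ell}\|g\|_1-\frac\xi{2K}\big(1-(1+K\ell)e^{-K\ell}\big)\Big).$$

Together with (13) and (14), this gives

$$\nu\cdot z(t)\le\lambda(t)\Big(b-\frac\xi{2K}+\frac\xi{8K}+o(K^{-1})\Big)\le\lambda(t)\Big(b-\frac\xi{4K}\Big)$$

for some $K$ independent of $i$, $t$ and $\lambda_0$. We fix this $K$. Then $\|z\|_\infty\le C\lambda_0$, and

$$h_i(t,y(t))\le(1-\lambda(t))\,h_i(t,\bar x(t))-\frac{c_0\xi}{4K}\lambda_0+C\lambda_0^{p'}.$$

For the remaining pairs $(i,t)$ we have $h_i(t,y(t))\le-c_0+C\lambda_0$. Since $p'>1$, there is $c_1>0$ such that $h(t,y(t))\le-c_1\lambda_0$ on $[0,T]$ for all small $\lambda_0$. Taking $\lambda_0=3H\rho/c_1$, we obtain $h(t,\cdot)<0$ on $y(t)+2\rho\mathbb B$.

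**Step 4: conclusion.** Consider the system

$$x'=(1-\chi)f(t,x,\bar u)+\chi f(t,x,w),\qquad Q'=\chi\,\big(|w-\bar u|^p+|w|^2+|\bar u|^2\big),$$

with $\chi(t)\in\{0,1\}$, $x(0)=\bar x(0)$ and $Q(0)=0$. Its relaxed solution with $\chi=\lambda$ has $x=y$ and $Q(T)\le C\rho$. By the Filippov–Ważewski theorem, some measurable $\chi$ with values in $\{0,1\}$ gives a solution within distance $\rho$ of the relaxed one.

Let $u^\rho=w$ where $\chi=1$, and $u^\rho=\bar u$ elsewhere. Then (6) holds and $\|x^\rho-\bar x\|_\infty\le C\rho$. Moreover $\|u^\rho-\bar u\|_p^p\le Q(T)$ and $|J(u^\rho)-J(\bar u)|\le\|R\|_\infty Q(T)$. This proves (ii).

Finally, (6) and compactness give $\max_{i,t}h_i(t,x^\rho(t))<0$, which provides $\epsilon$. If $h$ is $r$-regular, take $c_0$ as in (15) and let $\rho$ be small. When $h_i(t,\bar x(t))\ge-c_0$, moving from $x^\rho(t)$ by $\rho$ along the gradient increases $h_i$ by at least $c_0\rho/2$. By (6), $h_i(t,x^\rho(t))<-c_0\rho/2$. For the other pairs $(i,t)$, we have $h_i(t,x^\rho(t))<-c_0/2$. Thus $\epsilon=c_0\rho/2$ is admissible. $\blacksquare$

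## 4. Proofs of Proposition 3 and Theorem 2

We first integrate the pointwise inward condition. Put $\eta_1=\min(\xi_0,\eta_0)/8$, and consider only those $\epsilon\le\epsilon_0$ for which $d_\epsilon\le\eta_1/6$.

**Claim 5.** *Let $v^\epsilon$ be measurable with $|v^\epsilon|\le V$. Suppose that, for every $t<T$ and $y\in\mathcal A_{\epsilon,t}\cap(\bar x(t)+\eta_1\mathbb B)$,*

$$y+\delta(v^\epsilon(t)+\xi_0\mathbb B)\subset\mathcal A_{\epsilon,t+\delta}\quad\text{for all sufficiently small }\delta>0.\tag{16}$$

*Then there is $\eta>0$, depending only on $V$, $\eta_1$ and $\bar x$, such that*

$$y+\int_s^tv^\epsilon+\xi_0(t-s)\mathbb B\subset\mathcal A_{\epsilon,t}\tag{17}$$

*for $0\le t-s\le\eta$ and $y\in\mathcal A_{\epsilon,s}\cap(\bar x(s)+d_\epsilon\mathbb B)$. If the hypothesis holds, with the same $V$, along a sequence of positive $\epsilon\to0$, and $v^\epsilon\to v$ weakly-$*$ in $L^\infty$, then $v$ satisfies (3) with $\xi=\xi_0/2$.*

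**Proof of Claim 5.** Fix $b\in\mathbb B$. For $\sigma\in[s,t]$ put

$$z(\sigma)=y+\int_s^\sigma(v^\epsilon+\xi_0b),\qquad d(\sigma)=\operatorname{dist}(z(\sigma),\mathcal A_{\epsilon,\sigma}).$$

For small $\eta$ we have $|z-\bar x|\le\eta_1/3$, and hence $d\le\eta_1/2$. We may therefore apply (16) at a point of $\mathcal A_{\epsilon,\sigma}$ nearest to $z(\sigma)$. For small $\delta$ this gives

$$d(\sigma+\delta)\le d(\sigma)+\Big|\int_\sigma^{\sigma+\delta}\big(v^\epsilon-v^\epsilon(\sigma)\big)\Big|.$$

The upper right Dini derivative of $d$ is thus at most $2V$ everywhere and at most $0$ almost everywhere. Since $\mathcal A_\epsilon$ is closed, $d$ is lower semicontinuous, and the first bound implies that $d(\sigma)-2V\sigma$ is nonincreasing. Lebesgue's theorem on monotone functions then gives $d(t)\le d(s)+\int_s^td'\le0$. This is (17).

For the last assertion, fix $s<t$. Far enough along the sequence,

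$$d_\epsilon+\Big|\int_s^t(v^\epsilon-v)\Big|\le\xi_0(t-s)/2.$$

By (17), the ball in (3) is then contained in $\mathcal A_{\epsilon,t}$, where $h<0$. $\square$

**Proof of Proposition 3(2).** Choose a measurable $\pi(t)\in\mathcal A_{\epsilon,t}$ with $|\pi(t)-\bar x(t)|\le d_\epsilon$.

If $\{t\}\times(\pi(t)+\eta_0\mathbb B)$ meets $\partial\mathcal A_\epsilon$, let $w^\epsilon(t)$ be a control given by (IPC) at $(t,\pi(t))$. This choice can be made measurable by Aumann's theorem. Indeed, the triples $(t,x,v_0)$ for which (8) fails with $s=t$ form the projection of a $\sigma$-compact set, hence a Borel set.

At all other times, $\{t\}\times(\pi(t)+\eta_0\mathbb B)$ lies in the interior of $\mathcal A_\epsilon$, and we set $w^\epsilon(t)=0$. In both cases $v^\epsilon(t)=f(t,\pi(t),w^\epsilon(t))$ satisfies (16) and is bounded independently of $\epsilon$.

If $f$ is affine in $u$, extract a sequence $\epsilon\downarrow0$ along which $w^\epsilon\to w$ weakly-$*$. Since $\pi\to\bar x$ uniformly, $v^\epsilon$ converges weakly-$*$ to $v=f(\cdot,\bar x,w)$. Claim 5 gives (A-2).

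If $h$ is $r$-regular, take $\epsilon=0$, so that $\pi=\bar x$. By (17), the ball in (3) with $\xi=\xi_0/2$ lies in $\operatorname{Int}\mathcal A_{0,t}$. Near the graph of $\bar x$, the gradient of $h_i$ is nonzero at every zero of $h_i$, so such a zero is not an interior point. After decreasing $\eta$ we obtain (3). $\square$

**Proof of Proposition 3(1).** Let $U(t)$ be the set of $u$ for which $f(t,\cdot,u)$ is $k_f(t)$-Lipschitz on $\mathcal X$. This map has closed values and measurable graph. By hypothesis, $U(t)$ contains all the controls used below. Conditions (H-3) and (H-6) give (A-1) and $\bar x'\in L^2$.

Let $\xi=\xi_0/2$ and $\ell=T/n$. Put $t_0=0$ and $t_{n+1}=T$. For $1\le i\le n$ choose $t_i\in((i-1)\ell,i\ell)$ with $k_f(t_i)\le\|k_f\|_2\,\ell^{-1/2}$. Since $\omega_{\bar x}(2\ell)=o(\ell^{1/2})$,

$$\max_{0\le i\le n}k_f(t_i)\,\omega_{\bar x}(2\ell)\to0\qquad\text{as }n\to\infty.\tag{18}$$

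We fix $n$ large and then take $\epsilon$ small. Let $\pi_i\in\mathcal A_{\epsilon,t_i}$ be within $d_\epsilon$ of $\bar x(t_i)$.

If $\operatorname{dist}(\bar x(t_i),\partial\mathcal A_{\epsilon,t_i})\le\eta_0/2$, let $u_i$ be the control given by the persistent inward condition at $(t_i,\pi_i)$. Otherwise let $u_i=0$. In this second case, for $t\in[t_i,t_{i+1}]$, the ball $\bar x(t_i)+\frac{\eta_0}4\mathbb B$ meets $\mathcal A_{\epsilon,t}$ and, by (H-2), misses its boundary. It is therefore contained in $\mathcal A_{\epsilon,t}$.

In both cases, the step function equal to $v^\epsilon=f(t_i,\pi_i,u_i)$ on $[t_i,t_{i+1})$ satisfies (16), and it is bounded independently of $\epsilon$. Apply (H-5) from time $t_i$, with the control $u_i$ and the state $\bar x(t)$. This gives a bounded measurable control $w^\epsilon$ such that, on $(t_i,t_{i+1})$,

$$|f(t,\bar x(t),w^\epsilon(t))-v^\epsilon(t)|\le\int_{t_i}^{t_{i+1}}\gamma_0+k_f(t_i)\big(\omega_{\bar x}(2\ell)+d_\epsilon\big)\le\xi/16.$$

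The last inequality follows from (18) and the order in which $n$ and $\epsilon$ were chosen.

Along a sequence $\epsilon\downarrow0$, the functions $v^\epsilon$ converge uniformly to a step function $v$, which satisfies (3) by Claim 5. Let $w=w^\epsilon$ for one $\epsilon$ with $\|v^\epsilon-v\|_\infty\le\xi/16$. Then (A-2) holds.

Finally, apply (H-5) with $x=\bar x(s)$ and $u_s=\bar u(s)$. This gives (A-3) with $\gamma=0$ and $\beta=\beta_u$, where $\Gamma$ is the sum of $\gamma_0\,dt$ and the total variation measure of $v$. Using (H-7) instead gives $\beta(s,\delta)=\delta^\alpha k_u(s)$. $\square$

**Proof of Theorem 2(a).** Condition (A-1) holds with a constant $k$. Proposition 3(2) gives (A-2), with $v(t)=f(t,\bar x(t),w(t))$. For $s<t$ take

$$u=\bar u(s)+w(t)-w(s).$$

Then (5) holds with $\beta=0$. Since $\bar x'(s)-v(s)=B(s,\bar x(s))(\bar u(s)-w(s))$, the vector on the left of (4) equals

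$$\big[f(t,\bar x(s),w(t))-f(t,\bar x(t),w(t))\big]+\big[B(t,\bar x(s))-B(s,\bar x(s))\big]\big(\bar u(s)-w(s)\big).$$

In this expression the drift is evaluated only at time $t$, so its time regularity plays no role. The norm is at most

$$k(1+V)\int_s^t|\bar x'|+\big(V+|\bar u(s)|\big)\int_s^t\gamma.$$

Thus (A-3) holds with $d\Gamma=\big(k(1+V)|\bar x'|+V\gamma\big)dt$, and Theorem 1(i) applies. If $\bar u$ is bounded and $B$ is controlled by $\Gamma_0$, the second term is at most a constant times $\Gamma_0([s,t])$, which we include in $\Gamma$. In that case $\bar x$ is Lipschitz, so the error is $O(\rho)$.

**Proof of (b).** Since $p'\le r\le2$, condition (A-4) holds. By Proposition 3(2), Step 3 applies. As $f$ is affine in $u$, the solution of (12) is the trajectory of the control $u^\rho=\bar u+\lambda(w-\bar u)$, and $\|\lambda\|_\infty\le C\rho$.

**Proof of (c).** Choose $m$ with $\max(q,r)<m<p'$, and work on the time interval $[-1,1]$. Put

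$$\psi(y)=y|y|^{m-1},\qquad\phi(y)=\frac{y_+^m}m,\qquad L=\frac{2m^2}{m-1}.$$

Consider the system and the two constraint functions

$$x_1'=u,\quad x_2'=t_+^{1-1/m}\,u,\quad x_3'=1,\qquad h_\pm(x)=\psi(x_1)-x_3\pm L\big(x_2-\phi(x_1)\big).$$

The reference trajectory is

$$\bar x(t)=(-2|t|^{1/m},0,t)\ \text{ for }t\le0,\qquad\bar x(t)=(t^{1/m},t/m,t)\ \text{ for }t\ge0.$$

It solves the system with $\bar u=\bar x_1'$. Along it, $h_\pm<0$ for $t<0$ and $h_\pm=0$ for $t\ge0$.

We have $\bar u,\bar x'\in L^p$ because $m<p'$. The matrix $B$ is $W^{1,q}$ in time because $q<m$. The function $h$ is $r$-regular because $r<m$ and $\partial_{x_3}h_\pm=-1$. Moreover $d_\epsilon\le\epsilon$. Since $h$ is locally Lipschitz, (IPC) holds, even in persistent form, with $u=0$ and $v_0=(0,0,1)$.

Let $x$ be any trajectory from $\bar x(-1)$ along which $h_\pm<0$. Then $x_3(t)=t$ and $x_2(0)=0$. For $t\in[0,1]$ we use the variable $s=t^{1/m}$. Adding the two constraints gives $\psi(x_1)<s^m$, so the continuous function $d(s)=s-x_1$ is positive on $[0,1]$. Let

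$$\zeta(s)=x_2-\phi(s)-\phi'(s)(x_1-s)$$

be the height of $(x_1,x_2)$ above the tangent to the graph of $\phi$ at $s$. The dynamics give $dx_2=\phi'(s)\,dx_1$, and therefore

$$\zeta(s)=(m-1)\int_0^s\sigma^{m-2}d(\sigma)\,d\sigma.$$

Put $Z=\zeta/s^m$ and $\nu=d/s$. Then $Z$ is $C^1$ on $(0,1]$, and

$$sZ'=(m-1)\nu-mZ,\qquad\lim_{s\downarrow0}Z(s)=+\infty,\tag{19}$$

where the limit follows from $d(0)>0$.

When $\nu\le1$ we have $x_1=s(1-\nu)\ge0$, and the constraint $h_+<0$ reads

$$Z<\nu+\frac{(1-\nu)^m-1}m+\frac{1-(1-\nu)^m}L.$$

The right side vanishes at $\nu=0$, where its derivative is $m/L=(m-1)/(2m)$. Hence there is $\nu_0\in(0,1)$, depending only on $m$, such that $\nu\le\nu_0$ implies $mZ\le(m-1)\nu$.

Let $c_*=(m-1)\nu_0/m$. By (19), $Z'\ge0$ whenever $Z<c_*$. For $\nu\le\nu_0$ this follows from the preceding inequality, and for $\nu>\nu_0$ it follows from the definition of $c_*$. Since $Z(0^+)=+\infty$, we conclude that $Z\ge c_*$ on $(0,1]$. At $s=1$ this says

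$$\big(x_2(1)-\bar x_2(1)\big)-\big(x_1(1)-\bar x_1(1)\big)\ge c_*,$$

so $|x(1)-\bar x(1)|\ge c_*/\sqrt2$.

**Proof of (d).** Take $r<m<p'$ and delete the second coordinate from the previous example. The system becomes $x_1'=u$, $x_3'=1$, with $h=\psi(x_1)-x_3$, and it satisfies the hypotheses of (a). At time $t=0$ we have $x_3=0$, so (6) forces $\psi(x_1^\rho(0))<-\rho$. As $\bar x_1(0)=0$, it follows that $\|x^\rho-\bar x\|_\infty\ge\rho^{1/m}$. Choosing $m$ close to $p'$ excludes every exponent greater than $1/p'$. $\blacksquare$
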